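\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PSD}{{\cal S}^n_+}
\newcommand{\K}{{\cal K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\dist}{\overline{\rm dist}}

\begin{document}

\title{The best linear and second-order cone approximations of the semidefinite cone in trace normalized distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Yoshise introduced the trace normalized distance and computed it for two approximations of the semidefinite cone. We determine its optimal order over all linear and second-order cone approximations of size $N$, with auxiliary variables allowed: it is $\Theta(1/\sqrt{\log N})$ for $n^3\le N\le e^{cn}$. Random cutting planes attain this order, and $O(n^2)$ of them achieve any fixed distance. The optimal norm normalized distance is $1-\Theta((\log N)/n)$. Behind both results is a description of the eigenvalues that a small approximation cannot exclude. We define explicit cones ${\cal C}_t$ such that every approximation of size at most $e^{ct}$ contains most rotations of each matrix in ${\cal C}_t$, while $n^2e^{O(t)}$ random cutting planes exclude everything outside a slight dilation of ${\cal C}_t$.
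\end{abstract}

\section{Introduction}

Let $\mathbb{S}^n$ be the space of real symmetric matrices of order $n\ge2$, with $\langle X,Y\rangle:=\Tr(XY)$, and let $\PSD$ be the cone of positive semidefinite matrices. In a semidefinite program
\[
\min\ \langle C,X\rangle\quad{\rm s.t.}\quad\langle A_j,X\rangle=b_j\ (j=1,\ldots,m),\quad X\in\PSD,
\]
the last constraint is the expensive one. It is often replaced by $X\in\K$ for a larger cone $\K$ that linear programming (LP) or second-order cone programming (SOCP) can handle. Standard choices are ${\cal DD}_n^*$ and ${\cal SDD}_n^*$, the duals of the cones of diagonally dominant and scaled diagonally dominant matrices \cite{AM,BC}.

Blekherman et al.\ \cite{BDMS} measured the quality of $\K$ by the largest distance to $\PSD$ from a matrix in $\K$ of Frobenius norm one. Wang and Yoshise \cite{WY} found that this measure does not separate ${\cal DD}_n^*$ from ${\cal SDD}_n^*$. They normalized by the trace instead, and obtained the values $(\sqrt n-1)/2$ and $(n-2)/n$. They also proposed studying the eigenvalues attained in such approximations; see \cite{BDSS,Koz,ABDLR} for cones defined by principal submatrices. These works evaluate given cones. They leave open how good an approximation of a given size can be, and which one should be used.

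The difficulty is that auxiliary variables can shorten a description exponentially, as they do for polyhedral approximations of the second-order cone \cite{BN}. Following \cite{BFPS}, Fawzi \cite{Faw} proved that an LP approximating the trace-one slice of $\PSD$ within a constant dilation has size at least $\exp(c\sqrt n)$, and that one approximating its Gaussian width within a factor of two has size at least $\exp(cn^{1/3})$. The known upper bound is $\exp(Cn)$ \cite{AS}. Song and Parrilo \cite{SP} extended the lower bounds to small semidefinite blocks. Applied to a principal submatrix of order about $\varepsilon^{-2}$, Fawzi's second bound shows that trace normalized distance $\varepsilon$ requires size $\exp(c\varepsilon^{-2/3})$.

We show that the correct exponent is $\varepsilon^{-2}$. Table \ref{tab} gives the resulting distances. More generally, we identify the eigenvalues attained in the best approximation of each size, up to a polynomial change in size and a dilation arbitrarily close to one. This determines the optimal order of every Schatten-norm version of the trace normalized distance in \cite{WY}, and it raises both of Fawzi's bounds to $\exp(cn)$. For all these measures, auxiliary variables and second-order cones save at most a polynomial in size over random cutting planes.

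\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
Approximation & Norm normalized & Trace normalized\\ \hline
${\cal DD}_n^*$, $n\ge4$ \cite{WY} & $1-2/n$ & $(\sqrt n-1)/2$\\
${\cal SDD}_n^*$ \cite{BDMS,WY} & $1-2/n$ & $1-2/n$\\
Best LP or SOCP of size $N$ & $1-\Theta((\log N)/n)$ & $\Theta(1/\sqrt{\log N})$\\ \hline
\end{tabular}
\caption{Distances to $\PSD$. The last row is Theorem \ref{th:dist}, for $n^3\le N\le e^{cn}$.}
\label{tab}
\end{table}

Section \ref{sec:def} defines the approximations and their sizes. Section \ref{sec:eig} proves the two theorems on eigenvalues, and Section \ref{sec:dist} evaluates the distances. Section \ref{sec:end} states what remains open.

\section{Approximations of the semidefinite cone and their sizes}\label{sec:def}

The letters $c,C,C_1,\ldots$ denote positive absolute constants, and $c,C$ may change from line to line. We write $\|X\|_p$ for the Schatten $p$-norm, so that $\|X\|_2=\|X\|_F$ and $\|X\|_\infty$ is the operator norm. The positive and negative parts of $X$ are $X_+,X_-\succeq0$, with $X=X_+-X_-$. We use the same notation for scalars.

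An \emph{approximation} is a convex cone $\K$ with $\PSD\subseteq\K\subseteq\mathbb{S}^n$. It has a \emph{$(k,N)$-lift} if
\begin{align}
\K=\{\pi(u)\mid u\in V,\ \Phi_j(u)\succeq0\ (j=1,\ldots,N)\}\label{eq:lift}
\end{align}
for a finite-dimensional space $V$ and linear maps $\pi:V\to\mathbb{S}^n$ and $\Phi_j:V\to\mathbb{S}^k$. Auxiliary variables and linear equations are thus free of charge. The case $k=1$ is LP. The case $k=2$ covers SOCP with cones of total dimension $N$, because a second-order cone of dimension $m$ can be described by at most $m$ copies of ${\cal S}^2_+$.

Since $X_+$ is the metric projection of $X$ on $\PSD$, the distances of \cite{BDMS,WY} are
\[
\dist_F(\K):=\sup_{X\in\K,\ \|X\|_F=1}\|X_-\|_F,\qquad
\dist_{(\Tr,p)}(\K):=\sup_{X\in\K,\ \Tr X=1}\|X_-\|_p.
\]
The trace normalized distance is $\dist_T:=\dist_{(\Tr,2)}$.

We use two families of approximations. For independent standard Gaussian vectors $g_1,\ldots,g_N\in\mathbb{R}^n$, the cone of \emph{random cutting planes} is
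\[
{\cal R}_N:=\{X\in\mathbb{S}^n\mid g_i^TXg_i\ge0\ (i=1,\ldots,N)\}.
\]
For $1\le t\le n$, we set
\[
{\cal Q}_t:=\{X\in\mathbb{S}^n\mid \sqrt t\,\|X\|_F\le\Tr X,\ \ t\|X\|_\infty\le\Tr X\},\qquad
{\cal C}_t:=\PSD+{\cal Q}_t.
\]
Membership in ${\cal C}_t$ depends only on the eigenvalues. These cones decrease from the second-order cone ${\cal C}_1=\{X\mid\|X\|_F\le\Tr X\}$ to ${\cal C}_n=\PSD$. They are closed, because both summands are closed and satisfy $\|X\|_F\le\Tr X$.

\section{The eigenvalues attained in an approximation}\label{sec:eig}

\begin{theorem}\label{th:low}
Let $\K$ be an approximation with a $(k,N)$-lift, where $N\ge n$, and let $C_1k\log N\le t\le n$. For every $X\in{\cal C}_t$, a Haar distributed orthogonal matrix $U$ satisfies
\[
\Pr(UXU^T\in\K)\ge1-1/N.
\]
\end{theorem}

\begin{theorem}\label{th:up}
Let $1\le t\le n/4$, $0<\delta\le1$ and $N\ge n^2(3/\delta)^{C_2t}$. With probability at least $1/2$,
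\[
X+\delta\,\frac{\Tr X}{n}\,I\in{\cal C}_t\quad\mbox{for all }X\in{\cal R}_N.
\]
\end{theorem}

Let $\Lambda(\K)$ be the set of eigenvalue vectors of trace-one matrices in $\K$. Theorem \ref{th:low} gives $\Lambda({\cal C}_t)\subseteq\Lambda(\K)$. Theorem \ref{th:up} places $\Lambda({\cal R}_N)$ inside the $(1+\delta)$-dilation of $\Lambda({\cal C}_t)$ about $(1/n,\ldots,1/n)$. Hence, for fixed $\delta$ and $n\le N\le e^{cn}$, a single cone with $N^{O(1)}$ random cutting planes has its eigenvalue set inside the $(1+\delta)$-dilation of $\Lambda(\K)$ for \emph{every} LP or SOCP approximation $\K$ of size $N$.

\subsection{Matrices that no small approximation excludes}

To prove Theorem \ref{th:low}, we take a signed average of lifts of the matrices $xx^T$, $x\in\{\pm1\}^n$, and show that it almost satisfies all constraints in (\ref{eq:lift}).

The strategy of comparing an arbitrary LP with locally consistent distributions is due to Chan et al.\ \cite{CLRS}. Decompositions into nonnegative functions of few variables were developed in \cite{GLMWZ,KMR}. Noise was recently used to obtain exponential lower bounds in \cite{KL,PP}. The latter bounds hold for semidefinite lifts as well, so they do not apply to $\PSD$. Our local distributions come from Gaussian rounding, as in \cite{CMM}, combined with Krivine's sine transform \cite{Kri}. The decomposition that we need is the exact one in Lemma \ref{le:dec}.

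Let $\Omega$ be a probability space. For a function $h$ on $\{\pm1\}^n$ with values in $\mathbb{R}$ or $L^2(\Omega)$, write $h(y)=\sum_{S\subseteq[n]}\hat h(S)y^S$, where $y^S:=\prod_{i\in S}y_i$. A norm without a subscript is the $L^2$ norm, with the uniform probability measure on $\{\pm1\}^n$. For $a\in\{0,\pm1\}^n$, let $|a|$ be the size of its support.

\begin{lemma}\label{le:dec}
Let $f:\{\pm1\}^n\to\mathbb{R}$ and $h:\{\pm1\}^n\to L^2(\Omega)$ be nonnegative. There are nonnegative $w_a\in L^2(\Omega)$, $a\in\{0,\pm1\}^n$, such that, as polynomials in $z$,
\begin{align}
\sum_{S}9^{-|S|}\hat f(S)\hat h(S)z^S=\sum_aw_a\prod_{i=1}^n(1+a_iz_i),\label{eq:dec}
\end{align}
and $\sum_a4^{|a|}\|w_a\|\le\|f\|\,\|h\|$.
\end{lemma}

\begin{proof}
Denote the left side of (\ref{eq:dec}) by $B_n(f,h)$. We use induction on $n$. For $n=0$, take $w=fh$.

Write $f=f_0+x_nf_1$ and $h=h_0+y_nh_1$, where $f_0,f_1,h_0,h_1$ depend on the first $n-1$ coordinates. Nonnegativity gives $|f_1|\le f_0$ and $|h_1|\le h_0$. We have
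\begin{align*}
B_n(f,h)&=B_{n-1}(f_0,h_0)+\frac{z_n}9B_{n-1}(f_1,h_1)\\
&=\frac12\sum_{\sigma=\pm1}B_{n-1}\Big(f_0+\frac\sigma3|f_1|,\ h_0-\frac\sigma3|h_1|\Big)\\
&\quad+\frac19\sum_{\sigma,\tau=\pm1}(1+\sigma\tau z_n)\,B_{n-1}\big((\sigma f_1)_+,(\tau h_1)_+\big).
\end{align*}
Indeed, by bilinearity the second line equals $B_{n-1}(f_0,h_0)-\frac19B_{n-1}(|f_1|,|h_1|)$, and the third equals $\frac19B_{n-1}(|f_1|,|h_1|)+\frac{z_n}9B_{n-1}(f_1,h_1)$.

All six pairs of arguments are nonnegative. Applying the induction hypothesis to each gives (\ref{eq:dec}), with
\[
\sum_a4^{|a|}\|w_a\|\le\frac12\sum_\sigma\Big\|f_0+\frac\sigma3|f_1|\Big\|\,\Big\|h_0-\frac\sigma3|h_1|\Big\|+\frac49\sum_{\sigma,\tau}\|(\sigma f_1)_+\|\,\|(\tau h_1)_+\|.
\]
By the Cauchy--Schwarz inequality, the right side is at most $\|f\|\,\|h\|$, because
\[
\frac12\sum_\sigma\Big\|f_0+\frac\sigma3|f_1|\Big\|^2+\frac49\sum_{\sigma,\tau}\|(\sigma f_1)_+\|^2=\|f_0\|^2+\frac19\|f_1\|^2+\frac89\|f_1\|^2=\|f\|^2,
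\]
and the same identity holds for $h$.
\end{proof}

We now define the signed average. Let $A\in\mathbb{S}^n$ have zero diagonal. Call $S\subseteq[n]$ \emph{good} if the principal submatrix $A_S$ satisfies $\|A_S\|_\infty\le1/2$, and \emph{bad} otherwise. The empty set is good, and so are subsets of good sets.

For good $S$, let $\Gamma_S$ have entries $\sin(\pi A_{ij}/2)$, $i,j\in S$. The operator norm is submultiplicative for entrywise products, so the power series of the sine gives $\|\Gamma_S\|_\infty\le\sinh(\pi/4)<1$. Let $\xi\in\{\pm1\}^S$ be the sign vector of a centered Gaussian vector with covariance $I+\Gamma_S$. These distributions are consistent under restriction to subsets, and the arcsine formula gives $\E\xi_i\xi_j=A_{ij}$ for $i\ne j$. Put $m_A(S):=\E\xi^S$ for good $S$ and $m_A(S):=0$ for bad $S$. Define
\[
L_Af:=\sum_S9^{-|S|}m_A(S)\hat f(S)
\]
for scalar or vector valued $f$. If all two-element sets are good, then
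\begin{align}
L_A(xx^T)=I+A/81.\label{eq:mom}
\end{align}

In the next two lemmas, $A$ is a random matrix on $\Omega$ with zero diagonal. We assume that $D_yAD_y$ has the same law as $A$ for each $D_y:={\rm Diag}(y)$, $y\in\{\pm1\}^n$, and we set
\[
\beta:=\max_{S\subseteq[n]}4^{-|S|}\Pr(S\mbox{ is bad}).
\]

\begin{lemma}\label{le:pos}
Every real function $f$ on $\{\pm1\}^n$ satisfies $\E(L_Af)^2\le\|f\|^2$. If $f\ge0$, then $\E\big((L_Af)_-\big)^2\le\beta\|f\|^2$.
\end{lemma}

\begin{proof}
Since $m_{D_yAD_y}(S)=y^Sm_A(S)$, the random variable
\[
\varphi(y):=\sum_S9^{-|S|}m_A(S)\hat f(S)y^S
\]
has the law of $L_Af$ for every $y$. Parseval's identity and $|m_A(S)|\le1$ give the first claim.

Let $f\ge0$ and apply Lemma \ref{le:dec} with $h:=\varphi_-$. In (\ref{eq:dec}), replace each monomial $z^S$ by $m_A(S)$. The left side becomes $\E_y\varphi(y)h(y)=-\E_yh(y)^2$. If the support of $a$ is good, the corresponding product on the right becomes $\E_\xi\prod_{i:a_i\neq0}(1+a_i\xi_i)\ge0$. Otherwise it becomes a number that is at least $-2^{|a|}$. Taking expectations over $\Omega$, we obtain
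\[
\|h\|^2\le\sum_a2^{|a|}\|w_a\|\Pr({\rm supp}\,a\mbox{ is bad})^{1/2}\le\sqrt\beta\sum_a4^{|a|}\|w_a\|\le\sqrt\beta\,\|f\|\,\|h\|.
\]
This proves the second claim.
\end{proof}

\begin{lemma}\label{le:feas}
If an approximation $\K$ has a $(k,N)$-lift and $N\ge\max\{n,k\}$, then
\[
\Pr(2I+A/81\notin\K)\le\frac1{4N}+N^{20k}\beta.
\]
\end{lemma}

\begin{proof}
For each $x\in\{\pm1\}^n$, choose $u(x)$ feasible in (\ref{eq:lift}) with $\pi(u(x))=xx^T$. Put $F_j(x):=\Phi_j(u(x))\succeq0$. We regard these matrices as acting on the range of $\sum_xF_j(x)$, and ignore $j$ if this range is zero.

We first construct a point that can absorb small violations. Let $\bar u_j$ maximize $\det\Phi_j$ over the convex hull of the points $u(x)$. First-order optimality gives $\Tr(\Phi_j(\bar u_j)^{-1}F_j(x))\le k$. Hence $W_j:=k\Phi_j(\bar u_j)$ satisfies
\[
0\preceq G_j(x):=W_j^{-1/2}F_j(x)W_j^{-1/2}\preceq I.
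\]
Let $\bar u:=k\sum_j\bar u_j$ and $\eta:=1/(kNn)\ge N^{-3}$. Then $\Phi_j(\bar u)\succeq W_j$ for each $j$. Also, $\eta\pi(\bar u)$ is positive semidefinite with trace at most one, so $\eta\pi(\bar u)\preceq I$.

Put $M_j:=L_AG_j$. Suppose that all two-element sets are good and that $M_j\succeq-\eta I$ for all $j$. Then
\[
\Phi_j(L_Au+\eta\bar u)\succeq W_j^{1/2}(M_j+\eta I)W_j^{1/2}\succeq0.
\]
By (\ref{eq:mom}), $\K$ contains $I+A/81+\eta\pi(\bar u)$. Adding $I-\eta\pi(\bar u)\in\PSD$ shows that it contains $2I+A/81$.

It remains to bound the probability that the supposition fails. Some two-element set is bad with probability at most $8n^2\beta\le N^5\beta$. Lemma \ref{le:pos}, applied to each entry, gives $\E\|M_j\|_F^2\le k$. Thus $\|M_j\|_\infty>1/\eta$ for some $j$ with probability at most $Nk\eta^2\le1/(4N)$.

For each $j$, fix an $(\eta^2/4)$-net of the unit sphere with at most $(12/\eta^2)^k$ points. If $\|M_j\|_\infty\le1/\eta$ and $M_j\not\succeq-\eta I$, then $v^TM_jv<-\eta/2$ at some point $v$ of the net. For fixed $v$, Lemma \ref{le:pos} with $f=v^TG_jv$ bounds the probability of this inequality by $4\beta/\eta^2$. The total over $j$ and $v$ is at most
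\[
N(12/\eta^2)^k\cdot4\beta/\eta^2\le N^{10k+9}\beta.
\]
Adding the three bounds proves the lemma.
\end{proof}

We also need a standard estimate.

\begin{lemma}\label{le:mgf}
Let $E\in\mathbb{S}^n$ have trace zero and let $v$ be uniform on the unit sphere. If $2|s|\,\|E\|_\infty<1$, then
\[
\E\exp(sn\,v^TEv)\le\exp\left(\frac{s^2\|E\|_F^2}{1-2|s|\,\|E\|_\infty}\right).
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian vector as $g=|g|v$. By Jensen's inequality in $|g|^2$, the left side is at most $\E\exp(sg^TEg)=\det(I-2sE)^{-1/2}$. Apply $-\frac12\log(1-2a)\le a+a^2/(1-2|a|)$ to each eigenvalue $a$ of $sE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Since $\K+\PSD\subseteq\K$, we may assume that $X\in{\cal Q}_t$ and $\Tr X=1$. Then $E:=X-I/n$ satisfies $\|E\|_F^2\le1/t$ and $\|E\|_\infty\le2/t$. Put $Z:=nUEU^T$. For a fixed unit vector $v$ and $0<r\le1/2$, Lemma \ref{le:mgf} with $s=\pm rt/4$ gives
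\begin{align}
\Pr(|v^TZv|>r)\le2e^{-r^2t/8}.\label{eq:tail}
\end{align}
Let $Z_0$ be the diagonal part of $Z$ and let $A:=324(Z-Z_0)$. The law of $A$ is invariant under conjugation by every $D_y$, and
\begin{align}
nUXU^T=\Big(\frac12I+Z_0\Big)+\frac14\Big(2I+\frac A{81}\Big).\label{eq:split}
\end{align}
By (\ref{eq:tail}), the first summand is positive semidefinite except with probability $2ne^{-t/32}$.

For $S\subseteq[n]$, take a $(1/4)$-net of the unit sphere of $\mathbb{R}^S$ with at most $9^{|S|}$ points. Then $\|A_S\|_\infty\le648\|Z_S\|_\infty\le1296\max_v|v^TZv|$, where $v$ ranges over the net. By (\ref{eq:tail}), $S$ is bad with probability at most $2\cdot9^{|S|}e^{-2ct}$. A probability is at most its square root, so
\[
\beta\le\max_S\sqrt2\,(3/4)^{|S|}e^{-ct}=\sqrt2\,e^{-ct}.
\]
Since $k\le t\le n\le N$, Lemma \ref{le:feas} applies. With (\ref{eq:split}), it gives
\[
\Pr(UXU^T\notin\K)\le2ne^{-t/32}+\frac1{4N}+\sqrt2\,N^{20k}e^{-ct}.
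\]
This is at most $1/N$ if $C_1$ is large enough.
\end{proof}

\subsection{Matrices that random cutting planes exclude}

Theorem \ref{th:up} follows from Proposition \ref{pr:cuts}, which shows that the dual of ${\cal R}_N$ contains the covariance matrix of every Gaussian distribution of small relative entropy. For $\Sigma\succ0$, put
\[
H(\Sigma):=\frac12\big(\Tr(\Sigma-I)-\log\det\Sigma\big)+8\|\Sigma-I\|_F.
\]

\begin{proposition}\label{pr:cuts}
Let $T\ge1$ and $N\ge C_3n^2Te^T$. With probability at least $1/2$,
\begin{align}
\langle X,\Sigma\rangle\ge0\quad\mbox{for all }X\in{\cal R}_N\mbox{ and all }\Sigma\succ0\mbox{ with }H(\Sigma)\le T.\label{eq:cuts}
\end{align}
\end{proposition}

We use the $\varepsilon$-net theorem \cite{BEHW}: for any distribution on $\mathbb{R}^d$ and $0<\varepsilon\le1/2$, a sample of at least $C(d/\varepsilon)\log(1/\varepsilon)$ independent points meets all open halfspaces of measure at least $\varepsilon$, with probability at least $1/2$. See \cite{Nas} for its use in approximating convex bodies.

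\begin{proof}
Suppose that $\langle X,\Sigma\rangle<0$ and $H(\Sigma)\le T$. Let $P=N(0,I)$ and $Q=N(0,\Sigma)$. We claim that
\begin{align}
P(g^TXg<0)\ge e^{-T}/120.\label{eq:viol}
\end{align}
Under $Q$, write $g=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. The variable $W:=g^TXg-\langle X,\Sigma\rangle$ has the law of $\sum_i\lambda_i(\zeta_i^2-1)$ for some $\lambda\ne0$. Therefore $\E W^2=2\sum\lambda_i^2$ and
\[
\E W^4=12\Big(\sum\lambda_i^2\Big)^2+48\sum\lambda_i^4\le15(\E W^2)^2.
\]
Since $\E W_-=\E|W|/2$, the Cauchy--Schwarz and H\"older inequalities give
\[
Q(g^TXg<0)\ge Q(W<0)\ge\frac{(\E|W|)^2}{4\,\E W^2}\ge\frac{(\E W^2)^2}{4\,\E W^4}\ge\frac1{60}.
\]
Next, $\log(dQ/dP)=\frac12\zeta^T(\Sigma-I)\zeta-\frac12\log\det\Sigma$ has variance $\frac12\|\Sigma-I\|_F^2$ under $Q$. By Chebyshev's inequality, it exceeds $H(\Sigma)$ with $Q$-probability at most $1/128$. Thus $P(g^TXg<0)\ge(\frac1{60}-\frac1{128})e^{-H(\Sigma)}$, which implies (\ref{eq:viol}).

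Apply the $\varepsilon$-net theorem to the distribution of $gg^T\in\mathbb{S}^n$, with $\varepsilon=e^{-T}/120$. With probability at least $1/2$, every $X$ satisfying (\ref{eq:viol}) violates one of the $N$ cuts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Let $T:=12t\log(3/\delta)$. For large $C_2$, Proposition \ref{pr:cuts} applies, and we may assume (\ref{eq:cuts}). Fix $X\in{\cal R}_N$. Taking $\Sigma=I$ shows that $\Tr X\ge0$.

Let ${\cal D}$ be the convex hull of the two balls $\{\|\Delta\|_F\le\sqrt t\}$ and $\{\|\Delta\|_1\le t\}$. Then ${\cal Q}_t$ is the dual cone of $I+{\cal D}$. This set is compact and convex, and its elements have trace at least $n-\sqrt{tn}\ge n/2$. It therefore generates the closed cone ${\cal Q}_t^*$. Since ${\cal C}_t$ is closed and ${\cal C}_t^*=\PSD\cap{\cal Q}_t^*$, it suffices to test against matrices $Y=I+\Delta\succeq0$ with $\Delta\in{\cal D}$. For such $Y$,
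\[
\Big\langle X+\delta\frac{\Tr X}nI,\ Y\Big\rangle\ge\Big\langle X,\ Y+\frac\delta2I\Big\rangle=\Big(1+\frac\delta2\Big)\langle X,\Sigma\rangle,\qquad\Sigma:=I+\frac{\Delta}{1+\delta/2}.
\]
Here $\Sigma-I\in{\cal D}$ and $\Sigma\succeq(\delta/3)I$. We only have to check that $H(\Sigma)\le T$.

Let $\chi(s):=s^2$ for $|s|\le1$ and $\chi(s):=2|s|-1$ otherwise. The function $\Tr\chi(\cdot)$ is convex and is at most $2t$ on both balls, hence on ${\cal D}$. We have $s-\log(1+s)\le\chi(s)$ for $s\ge-1/2$. For $\delta/3-1\le s\le-1/2$, we have $s-\log(1+s)\le\log(3/\delta)\le4\log(3/\delta)\chi(s)$. Summing over the eigenvalues of $\Sigma-I$ and using $\|\Sigma-I\|_F\le t$, we obtain $H(\Sigma)\le4t\log(3/\delta)+8t\le T$.
\end{proof}

\section{The normalized distances between the semidefinite cone and its best approximation}\label{sec:dist}

\subsection{Approximations with auxiliary variables}

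Put $\theta_p(t):=t^{1/p-1}$ for $2\le p\le\infty$, and $\theta_p(t):=n^{1/p-1/2}t^{-1/2}$ for $1\le p\le2$.

\begin{theorem}\label{th:dist}
Let $N\ge n^3$, $k\log N\le cn$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] Every approximation $\K$ with a $(k,N)$-lift satisfies
\[
\dist_{(\Tr,p)}(\K)\ge c\,\theta_p(k\log N),\qquad\dist_F(\K)\ge1-\frac{Ck\log N}n.
\]
\item[(b)] With probability at least $1/2$,
\[
\dist_{(\Tr,p)}({\cal R}_N)\le C\,\theta_p(\log N),\qquad\dist_F({\cal R}_N)\le1-\frac{c\log N}n.
\]
\end{enumerate}
In particular, the infimum of $\dist_T$ over LP approximations of size $N$, and also over SOCP approximations of size $N$, is $\Theta(1/\sqrt{\log N})$.
\end{theorem}

\begin{proof}
(a) Let $t:=\lceil C_1k\log N\rceil$. For small $c$, we have $t\le n/16$. Given an integer $r$ with $t\le r\le n/2$, put $b:=1/(2\sqrt{rt})$ and
\begin{align}
X_r:={\rm Diag}\Big(\underbrace{-b,\ldots,-b}_{r},\ \frac{1+rb}{n-r},\ldots,\frac{1+rb}{n-r}\Big).\label{eq:test}
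\end{align}
Then $\Tr X_r=1$, $\|X_r\|_F^2\le3rb^2+4/n\le1/t$ and $\|X_r\|_\infty\le b+2/n\le1/t$. Thus $X_r\in{\cal Q}_t$, and Theorem \ref{th:low} shows that $\K$ contains a matrix with the same eigenvalues. It follows that
\[
\dist_{(\Tr,p)}(\K)\ge\tfrac12r^{1/p-1/2}t^{-1/2}.
\]
Take $r=t$ for $p\ge2$ and $r=\lfloor n/2\rfloor$ for $p\le2$.

For $r=t$, the squared Frobenius norms of the negative and positive parts are $1/(4t)$ and $9/(4(n-t))$. Hence $\dist_F(\K)\ge(1+10t/n)^{-1/2}\ge1-5t/n$.

(b) Define $T$ by $N=C_3n^2Te^T$. For small $c$, the hypotheses force $n$ to be large, so $T$ is large and $T=\Theta(\log N)$. Assume (\ref{eq:cuts}), and let $X\in{\cal R}_N$ with $X_-\ne0$. Take
\[
\Sigma:=I+2sX_-/\|X_-\|_F,\qquad s:=\sqrt T-8.
\]
Since $a-\log(1+a)\le a^2/2$ for $a\ge0$, we have $H(\Sigma)\le s^2+16s\le T$. Thus (\ref{eq:cuts}) gives
\begin{align}
\|X_-\|_F\le\frac{\Tr X}{2\sqrt T-16}.\label{eq:sharp}
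\end{align}
Taking $\Sigma:=I+(T/9)vv^T$ for unit vectors $v$ gives $\|X_-\|_\infty\le9\,\Tr X/T$ in the same way. H\"older's inequality now gives the bound for every $p$.

Finally, (\ref{eq:sharp}) and $\Tr X\le\sqrt n\,\|X_+\|_F$ imply
\[
\|X_-\|_F/\|X\|_F\le(1+4s^2/n)^{-1/2}\le1-c(\log N)/n.\qedhere
\]
\end{proof}

The proof of (\ref{eq:sharp}) is valid for every $n$ and every $T>64$. Hence, for $0<\varepsilon\le1$,
\[
n^2\exp\Big(\frac1{4\varepsilon^2}+\frac C\varepsilon\Big)
\]
linear inequalities suffice for $\dist_T\le\varepsilon$. For fixed $\varepsilon$, this is a constant multiple of the $n^2$ inequalities of ${\cal DD}_n^*$, whose distance grows like $\sqrt n/2$.

Theorem \ref{th:dist} also shows that the weakness of the norm normalized distance found in \cite{WY} is general. That distance tends to $1$ along every sequence of LP or SOCP approximations of size $e^{o(n)}$.

The matrices (\ref{eq:test}) also give lower bounds for the two measures of \cite{Faw,SP}. Let $\K_1:=\{X-I/n\mid X\in\K,\ \Tr X=1\}$, and let $w(\K):=\E\sup_{E\in\K_1}\langle G,E\rangle$, where $G$ is standard Gaussian in $\mathbb{S}^n$. Recall that $w(\PSD)=\Theta(\sqrt n)$. The next corollary is proved in Appendix \ref{app}.

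\begin{corollary}\label{co:width}
Under the assumptions of Theorem \ref{th:dist}(a), $w(\K)\ge cn/\sqrt{k\log N}$. Moreover, $\K_1\subseteq R\cdot(\PSD)_1$ with $R>0$ implies $R\ge cn/(k\log N)$. Thus an LP or SOCP approximation within a constant factor in either sense has size $e^{\Omega(n)}$.
\end{corollary}

\subsection{Approximations without auxiliary variables}

For cutting planes alone, we can also determine the leading constant.

\begin{theorem}\label{th:const}
Let $n\to\infty$ with $\log n=o(\log N)$ and $\log N=o(n)$. The infimum of $\dist_T(\K)$ over approximations defined by $N$ linear inequalities in $X$ is
\[
\frac{1+o(1)}{2\sqrt{\log N}}.
\]
\end{theorem}

\begin{proof}
Put $\ell:=\log N$. The upper bound is (\ref{eq:sharp}), since now $T=(1-o(1))\ell$.

For the lower bound, let $\K=\{X\mid\langle Y_i,X\rangle\ge0\ (i=1,\ldots,N)\}$. As $\K\supseteq\PSD$, we may assume that $Y_i\succeq0$ and $\Tr Y_i=1$. Fix $0<\varepsilon<1$ and let $r:=\lceil\sqrt{n\ell}\,\rceil$. Let $E$ have eigenvalue $-b$ with multiplicity $r$ and eigenvalue $rb/(n-r)$ with multiplicity $n-r$. Choose $b>0$ so that
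\[
\|E\|_F^2=\frac{nrb^2}{n-r}=\frac{1-\varepsilon}{4\ell}.
\]
For large $n$, we have $\ell\|E\|_\infty=\ell b\le\sqrt{\ell/r}=o(1)$.

Put $X:=I/n+UEU^T$ with $U$ Haar distributed. Each $Y_i$ is a convex combination of rank-one projections. Jensen's inequality and Lemma \ref{le:mgf} with $s=-2\ell$ therefore give
\[
\Pr(\langle Y_i,X\rangle<0)\le\exp\big(-2\ell+(1-\varepsilon+o(1))\ell\big)<1/N.
\]
Hence $X\in\K$ for some $U$. This matrix has trace one and
\[
\|X_-\|_F\ge\sqrt r\,(b-1/n)=\frac{\sqrt{1-\varepsilon}-o(1)}{2\sqrt\ell}.
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Concluding remarks}\label{sec:end}

In terms of eigenvalues, the best LP and SOCP approximations of size $N$ behave like ${\cal C}_t$ with $t=\Theta(\log N)$. Their trace normalized distance is $\Theta(1/\sqrt{\log N})$, and random cutting planes attain this order. These statements concern cones chosen independently of the problem data. They do not limit methods that generate cuts for a given instance.

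Two questions remain. First, the constant $C_1$ obtained here is large, and we do not know whether the constant $1/2$ of Theorem \ref{th:const} stays optimal when auxiliary variables are allowed. Second, our bounds match for each fixed block size $k$, but not when $k$ grows. We do not know whether $k\log N$ can be replaced by $k+\log N$ in Theorem \ref{th:low}.

\appendix
\section{Proof of Corollary \ref{co:width}}\label{app}

Let $t$ be as in the proof of Theorem \ref{th:dist}(a). The cone $\K$ contains a trace-one matrix with eigenvalue $-1/(2t)$, whereas matrices in $R\cdot(\PSD)_1$ have eigenvalues at least $-R/n$. Thus $R\ge n/(2t)$.

For the width, write $G=U{\rm Diag}(\gamma)U^T$, where $\gamma_1\le\cdots\le\gamma_n$ and $U$ is Haar distributed and independent of $\gamma$. Let $\bar\gamma$ be the average of the $\gamma_i$, and take $r=\lfloor n/2\rfloor$ in (\ref{eq:test}). By Theorem \ref{th:low}, the event $UX_rU^T\in\K$ has probability at least $1/2$, and it is independent of $\gamma$. On this event,
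\[
\sup_{E\in\K_1}\langle G,E\rangle\ge\langle{\rm Diag}(\gamma),X_r-I/n\rangle\ge b\sum_{i\le r}(\bar\gamma-\gamma_i).
\]
Outside it, the supremum is nonnegative because $0\in\K_1$. By Wigner's semicircle law, the last sum has expectation at least $cn^{3/2}$. Since $b\ge1/\sqrt{2nt}$, we obtain $w(\K)\ge cn/\sqrt t$. The final assertion follows from the two bounds, after adding trivial constraints if $N<n^3$. \qed

\begin{thebibliography}{99}
\bibitem{ABDLR} J. Acevedo, G. Blekherman, S. Debus, S. Lee and C. Riener, Eigenvalues of locally positive semidefinite matrices: Non-convexity and geometry, arXiv:2608.15444.
\bibitem{AM} A. A. Ahmadi and A. Majumdar, DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019).
\bibitem{AS} G. Aubrun and S. Szarek, Dvoretzky's theorem and the complexity of entanglement detection, \emph{Discrete Analysis} (2017).
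\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, \emph{Math. Oper. Res.} 26 (2001).
\bibitem{BC} D. Bertsimas and R. Cory-Wright, On polyhedral and second-order cone decompositions of semidefinite optimization problems, arXiv:1910.03143.
\bibitem{BDMS} G. Blekherman, S. S. Dey, M. Molinaro and S. Sun, Sparse PSD approximation of the PSD cone, arXiv:2002.02988.
\bibitem{BDSS} G. Blekherman, S. S. Dey, K. Shu and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, arXiv:2012.04031.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989).
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), arXiv:1204.0957.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, \emph{J. ACM} 63 (2016).
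\bibitem{CMM} M. Charikar, K. Makarychev and Y. Makarychev, Integrality gaps for Sherali--Adams relaxations, \emph{STOC} (2009).
\bibitem{Faw} H. Fawzi, On polyhedral approximations of the positive semidefinite cone, \emph{Math. Oper. Res.} 46 (2021).
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, \emph{SIAM J. Comput.} 45 (2016).
\bibitem{KL} P. K. Kothari and A. D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.
\bibitem{KMR} P. K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, \emph{STOC} (2017).
\bibitem{Koz} K. Kozhasov, On eigenvalues of symmetric matrices with PSD principal submatrices, arXiv:2103.15811.
\bibitem{Kri} J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sph\`eres, \emph{Adv. Math.} 31 (1979).
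\bibitem{Nas} M. Nasz\'odi, Approximating a convex body by a polytope using the epsilon-net theorem, \emph{Discrete Comput. Geom.} 61 (2019).
\bibitem{PP} N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.
\bibitem{SP} D. Song and P. A. Parrilo, On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones, \emph{Math. Program.} 198 (2023).
\bibitem{WY} Y. Wang and A. Yoshise, Evaluating approximations of the semidefinite cone with trace normalized distance, arXiv:2105.13579.
\end{thebibliography}

\end{document}
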